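\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\Vd}{V_{\mathrm{det}}}

\begin{document}

\title{An asymptotically sharp bound for linear filtering\\ with uncertainty in observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the Kalman-Bucy model in which each observation channel carries an unknown, bounded, adapted drift. Ji, Kong and Sun proved that a least favorable drift exists, without determining it or the minimax mean square error. For any $d$-dimensional linear function of the signal at a fixed time, we obtain from a deterministic convex problem an affine estimator whose worst-case error is at most $\min\{d+4/3,\ d/\pi+C\sqrt{d\log 2d}\}$ times the minimax error over all estimators. Here $C$ is an absolute constant. The leading constant $1/\pi$ is best possible, since in suitable models the loss of every affine estimator exceeds any given factor below $(d+1)/\pi$. We also determine the minimax error itself, up to a factor $C\log 2d$, in terms of covering radii of deterministic convex sets.

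\section{Introduction}

Let $w$ and $v$ be independent Brownian motions on a probability space $(\Omega,\mathcal F,P)$, and let a signal $x_t\in\R^n$ and an observation $m_t\in\R^p$ be given on $[0,T]$ by
\begin{equation}\label{model}
\left\{
\begin{array}{ll}
dx_t=(F_tx_t+f_t)dt+dw_t, & x(0)=x_0,\\
dm_t=(G_tx_t+g_t)dt+dv_t, & m(0)=0,
\end{array}\right.
\end{equation}
with continuous deterministic coefficients and constant $x_0$. In 1961, Kalman and Bucy \cite{KB} showed that the best mean square estimator of the signal is affine in the observation and can be computed from a Riccati equation.

Ji, Kong and Sun \cite{JKS} added the drift ambiguity of Chen and Epstein \cite{CE} to the observation. Under an alternative measure $P^\theta$,
\[
dm_t=(G_tx_t+g_t+\theta_t)dt+dv^\theta_t,\qquad |\theta^l_t|\le\mu^l,\quad l=1,\dots,p,
\]
where $v^\theta$ is a Brownian motion and $\theta$ may depend on the past of both $w$ and $v$. For a matrix $H\in\R^{d\times n}$, the robust problem is
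\begin{equation}\label{intro}
V=\inf_\zeta\sup_\theta E^\theta\|Hx_T-\zeta\|^2,
\end{equation}
where $\zeta$ is a function of the observation. The main theorem of \cite{JKS}, stated for $H=I$, says that $V$ is the minimum mean square error under some $P^{\theta^*}$. The drift $\theta^*$ is obtained by compactness, and the resulting filter equation contains its conditional moments. The theorem therefore gives neither the size of $V$ nor an estimator that can be computed from the coefficients.

Existence and representation results were also obtained for ambiguity in the signal \cite{JKS2} and for convex operators \cite{JKSZ}. Zhang and Xiong \cite{ZX} treated a nonlinear model with time-integrated loss and described the worst drift by a forward-backward system. Allan and Cohen \cite{AC} studied penalized parameter uncertainty by a control method. We know of no result in this line of work that compares a computable estimator with the value \eqref{intro} uniformly over all models.

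Such comparisons are known in statistics. For a nonrandom parameter in a convex set, Donoho \cite{Donoho} proved that affine estimators of one linear functional are minimax within a factor $5/4$. Applied to each coordinate and combined with Lemma \ref{reduce} below, his theorem gives a factor of order $d$ for \eqref{intro}, for instance $5d/2$. For vector targets, Juditsky and Nemirovski \cite{JN} proved near-optimality of linear estimators, also under bounded and mixed noise. Their factor is logarithmic in the size of the description of the uncertainty set, whereas here there is a constraint at every instant. For linear minimax estimation in dynamical systems, see Matasov \cite{Mat}.

In this paper we give a quantitative form of the theorem of \cite{JKS}, with the best leading constant. We define a deterministic convex problem with value $\ell$. Its solution yields an affine estimator $\check x$ such that
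\begin{equation}\label{kappa}
V\le\sup_\theta E^\theta\|Hx_T-\check x\|^2\le\ell^2\le\kappa_dV,\qquad
\kappa_d=\min\Big\{d+\frac43,\ \frac d\pi+C\sqrt{d\log 2d}\Big\}
\end{equation}
(Theorem \ref{main}). No smallness, stability or observability condition is needed, and $\kappa_d$ does not depend on the coefficients, on $\mu$, or on $n,p,T$. Conversely, no factor below $(d+1)/\pi$ is valid for all models, whichever affine estimator is used (Theorem \ref{sharp}). Thus the largest possible loss of linear filtering is $(1/\pi+o(1))d$. We then determine $V$ up to the much smaller factor $C\log2d$, and show that adapted drifts are more harmful than deterministic ones by at most this factor (Theorem \ref{entropy}). We do not identify $\theta^*$ or the exact minimax estimator.

As in \cite{Donoho,JN}, we build priors from the dual of the linear problem. The step that produces $1/\pi$ is Lemma \ref{simplex}. It uses a random simplex of drifts, which need not satisfy the constraint but can be translated into it. The matching example combines the averaging argument for the projection constant of Euclidean space \cite{Gr} with Jung's theorem \cite{Jung}. The latter plays the same role in the noisy reconstruction problem of Filmus, Moran and Nesterova \cite{FMN}. Entropy bounds for minimax risks are classical when the parameter is nonrandom \cite{YB,Ney}. The point of Theorem \ref{entropy} is the upper bound for drifts that depend on the signal and the noise.

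Section 2 fixes the model and introduces the convex problem. Section 3 contains the results and their proofs, and ends with a description of $\check x$ in terms of Kalman-Bucy filters.

\section{Problem formulation}

The processes $w$ and $v$ have dimensions $n$ and $p$ and continuous deterministic covariance rates $Q_t$ and $R_t$, with $R_t$ positive definite. They generate the completed filtration $\{\mathcal F_t\}$, and $m$ generates $\{\mathcal Z_t\}$. We estimate at time $T$; an earlier time is handled by shortening the horizon. We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the corresponding norm in $L^2[0,T]$. The operator norm is $\|\cdot\|_{\rm op}$. The letter $C$ denotes absolute constants, which may change from line to line.

The Kalman-Bucy filter $\bar x$, its error covariance $\Pi$ and its normalized innovation $\nu$ are given by
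\begin{equation}\label{KBF}
\left\{
\begin{array}{ll}
d\bar x_t=(F_t\bar x_t+f_t)dt+\Pi_tG_t\tp R_t^{-1/2}d\nu_t, & \bar x_0=x_0,\\
d\nu_t=R_t^{-1/2}\big(dm_t-(G_t\bar x_t+g_t)dt\big), & \nu_0=0,\\
\dot\Pi_t=F_t\Pi_t+\Pi_tF_t\tp-\Pi_tG_t\tp R_t^{-1}G_t\Pi_t+Q_t, & \Pi_0=0.
\end{array}\right.
\end{equation}
Under $P$, the process $\nu$ is a standard Brownian motion which generates $\{\mathcal Z_t\}$, and $x_T-\bar x_T$ is $N(0,\Pi_T)$ and independent of $\mathcal Z_T$ (see \cite{LS}). Put $\tau=\tr(H\Pi_TH\tp)$. We assume $\tau>0$. Otherwise $Hx_T$ is a function of $m$, and hence constant, because the law of $(x,m)$ is equivalent to a product measure.

Fix $\mu\in[0,\infty)^p$. Let $\Theta$ be the set of $\{\mathcal F_t\}$-progressive processes with $|\theta^l_t|\le\mu^l$ for all $l$, and let $D\subset L^2([0,T];\R^p)$ be the set of its deterministic elements. For $\theta\in\Theta$ set
\[
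\frac{dP^\theta}{dP}=\exp\Big(\int_0^T\theta_t\tp R_t^{-1}dv_t-\frac12\int_0^T\theta_t\tp R_t^{-1}\theta_tdt\Big),\qquad v_t^\theta=v_t-\int_0^t\theta_sds .
\]
By Girsanov's theorem, $(w,v^\theta)$ has under $P^\theta$ the law that $(w,v)$ has under $P$. Write $E^\theta$ for expectation under $P^\theta$ and $\mathcal E=\sup_{\theta\in\Theta}E^\theta$. As in \cite{JKS}, the class of estimators is $\mathcal K=L^{2+\epsilon}_{\mathcal Z_T}(\Omega,P,\R^d)$ for a fixed $\epsilon\in(0,1)$. An estimator is \emph{affine} if it equals $\zeta_0+\int_0^TK_tdm_t$ with deterministic $\zeta_0$ and $K\in L^2$. We compare
\begin{gather*}
V=\inf_{\zeta\in\mathcal K}\mathcal E\|Hx_T-\zeta\|^2,\qquad
\Vl=\inf_{\zeta\text{ affine}}\mathcal E\|Hx_T-\zeta\|^2,\\
\Vd=\inf_{\zeta\in\mathcal K}\sup_{\theta\in D}E^\theta\|Hx_T-\zeta\|^2 .
\end{gather*}
Clearly $\Vd\le V\le\Vl$.

For $\theta\in L^2([0,T];\R^p)$, let $z^\theta$ solve
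\[
\dot z_t=(F_t-\Pi_tG_t\tp R_t^{-1}G_t)z_t+\Pi_tG_t\tp R_t^{-1}\theta_t,\qquad z_0=0,
\]
and define bounded linear operators by
\[
A\theta=Hz_T^\theta,\qquad (L\theta)_t=R_t^{-1/2}(\theta_t-G_tz_t^\theta).
\]
They describe the effect of the drift on the filter and on the innovation. They act pathwise on processes and columnwise on matrices. For $k\in L^2([0,T];\R^{d\times p})$ write $kh=\int_0^Tk_th_tdt$, and put
\[
\sigma(k)=(\tau+\|k\|^2)^{1/2},\qquad \beta(k)=\max_{\theta\in D}\|(A-kL)\theta\|.
\]
The deterministic problem is
\begin{equation}\label{convex}
\ell=\min_k\{\sigma(k)+\beta(k)\}.
\end{equation}
Its objective is continuous, coercive and strictly convex, so it has a unique minimizer $k^*$. We write $\sigma=\sigma(k^*)$ and $\beta=\beta(k^*)$, and define the affine estimator
\begin{equation}\label{check}
\check x=H\bar x_T-\int_0^Tk^*_td\nu_t .
\end{equation}

\noindent\textbf{Remark 2.1.} Theorem 3.2 of \cite{JKS} states that, for some $\theta^*\in\Theta$,
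\begin{equation}\label{JKS}
V=\inf_{\zeta\in\mathcal K}E^{\theta^*}\|Hx_T-\zeta\|^2 .
\end{equation}
It is written there for $H=I$, but the argument applies to every $H$. Indeed, the densities $dP^\theta/dP$ form a convex, weakly compact subset of $L^{1+2/\epsilon}(P)$ \cite{CE,JKS}. The risk is convex in $\zeta$, and linear and weakly continuous in the density, so the minimax theorem \cite{Fan} applies. We use \eqref{JKS} only in Theorem \ref{entropy}.

\section{Main results}

We begin by separating the error of the classical filter from the effect of the drift.

\begin{lemma}\label{reduce}
For $\theta\in\Theta$ let $\xi^\theta=H(x_T-\bar x_T)+A\theta$ and $\nu^\theta_t=\nu_t-\int_0^t(L\theta)_sds$. Under $P^\theta$, the process $\nu^\theta$ is a standard Brownian motion, and $\xi^\theta$ is centered and independent of $\nu^\theta$, with $E^\theta\|\xi^\theta\|^2=\tau$. Moreover:
\begin{itemize}
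\item[(i)] $\mathcal E\|Hx_T-\check x\|^2\le\ell^2$.
\item[(ii)] If $\zeta\in\mathcal K$ and $\varphi=H\bar x_T-\zeta$, then
\begin{equation}\label{r}
\sup_{\theta\in D}E^\theta\|Hx_T-\zeta\|^2=\tau+r^2,\qquad
r:=\sup_{\theta\in D}\big(E^\theta\|\varphi-A\theta\|^2\big)^{1/2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The error $\tilde x=x-\bar x$ and the innovation satisfy
\[
d\tilde x=(F-\Pi G\tp R^{-1}G)\tilde x\,dt+dw-\Pi G\tp R^{-1}dv,\qquad d\nu=R^{-1/2}(G\tilde x\,dt+dv).
\]
The pair $(\tilde x+z^\theta,\nu^\theta)$ solves the same system with $v^\theta$ in place of $v$. This proves the first assertion. For every estimator,
\begin{equation}\label{error}
Hx_T-\zeta=\xi^\theta+\varphi-A\theta .
\end{equation}
For $\zeta=\check x$ the right side is $(\xi^\theta+\int k^*d\nu^\theta)-(A-k^*L)\theta$. The first term has norm $\sigma$ in $L^2(P^\theta)$. The second has length at most $\beta$, since the paths of $\theta$ lie in $D$. This gives (i). If $\theta$ is deterministic, then $\xi^\theta$ is independent of $\nu$, hence of $\varphi$, and (ii) follows from \eqref{error}.
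\end{proof}

The optimality conditions of \eqref{convex} single out a $d$-parameter family of drifts.

\begin{lemma}\label{dual}
There are $b\in L^2([0,T];\R^{p\times d})$ and a random unit vector $a\in\R^d$ with the following properties. Put
\[
q(u)=E|a\tp u|,\quad \Gamma=E[aa\tp],\quad c=Lb,\quad N=\int_0^Tc_t\tp c_tdt,\quad J=Ab .
\]
Then $bu\in q(u)D$ for all $u\in\R^d$, and
\begin{equation}\label{opt}
k^*=\sigma c\tp,\qquad J=\beta\Gamma+\sigma N,\qquad \tr N\le1,\qquad
\ell=\tr J+\sqrt{\tau(1-\tr N)} .
\end{equation}
\end{lemma}

\begin{proof}
With the weak topology on $D$, the space $S^{d-1}\times D$ is compact and metrizable, and $(a,\theta)\mapsto a\tp(A-kL)\theta$ is continuous on it. For a probability measure $\varrho$ on this space let
\[
\Phi(k,\varrho)=\sigma(k)+\int a\tp(A-kL)\theta\,d\varrho(a,\theta).
\]
Then $\max_\varrho\Phi(k,\varrho)=\sigma(k)+\beta(k)$. The function $\Phi$ is convex in $k$, and it is affine and continuous in $\varrho$, which ranges over a compact convex set. By the minimax theorem \cite{Fan} there is a saddle point $(k^*,\varrho)$. Let $(a,\vartheta)$ have law $\varrho$ and put $b=E[\vartheta a\tp]$. Since $D$ is closed, convex and symmetric, $bu=E[(a\tp u)\vartheta]\in q(u)D$.

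Differentiating $\Phi(\cdot,\varrho)$ at $k^*$ gives $k^*/\sigma=E[a(L\vartheta)\tp]=c\tp$. Optimality of $\varrho$ gives $a\tp(A-k^*L)\vartheta=\beta$ a.s. As $\|(A-k^*L)\vartheta\|\le\beta$, this forces $(A-k^*L)\vartheta=\beta a$. Multiplying on the right by $a\tp$ and taking expectations, we get $J-\sigma N=\beta\Gamma$. Finally $\tr\Gamma=1$ and $\tr N=\|k^*\|^2/\sigma^2=1-\tau/\sigma^2$. Hence $\tr J=\ell-\tau/\sigma$, and $\tau/\sigma=\sqrt{\tau(1-\tr N)}$.
\end{proof}

Note that $q$ is a seminorm and $q(u)^2\le u\tp\Gamma u$. In the next two lemmas we fix an arbitrary $\zeta\in\mathcal K$, with $\varphi$ and $r$ as in \eqref{r}, and bound $\tr J$ in terms of $r$. The first bound is a Bayesian covariance inequality in the sense of \cite{WW}, for the uniform prior on the vertices of a cube.

\begin{lemma}\label{cube}
We have $(\tr J)^2\le(d+\frac43\tr N)\,r^2$.
\end{lemma}

\begin{proof}
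Work in an orthonormal basis of $\R^d$ in which $\Gamma$ is diagonal, and let $U$ be uniform on $\{-1,1\}^d$. Then $q(U)^2\le U\tp\Gamma U=1$, so $bU\in D$. Given $U$, draw the observation from $P^{bU}$. Then $\nu$ is a Brownian motion with drift $cU$, and $E\|JU-\varphi\|^2\le r^2$. Let
\[
\Delta_i=U_i-E[U_i\mid\nu,(U_j)_{j\ne i}],\qquad \alpha_i=E\Delta_i^2=E[\Delta_iU_i].
\]
Denote the columns of $c$ by $c^i$. By Bayes' formula, the conditional expectation above is $\tanh Y_i$, where
\[
Y_i=\int_0^T(c^i_t)\tp\Big(d\nu_t-\sum_{j\neq i}U_jc_t^jdt\Big).
\]
Put $s=N_{ii}\in[0,1]$. The law of $Y_i$ has density $e^{-s/2}\cosh y$ with respect to $N(0,s)$. With $\gamma$ standard normal, the inequality $\cosh y\le e^{y^2/2}$ gives
\begin{equation}\label{binary}
\alpha_i=E\frac1{\cosh^2Y_i}=e^{-s/2}E\frac1{\cosh(\sqrt s\gamma)}\ge\frac1{\sqrt{e^s(1+s)}}\ge\frac1{1+4s/3}.
\end{equation}
The last step uses $e^s(1+s)\le1+2s+(2e-3)s^2\le(1+4s/3)^2$ on $[0,1]$.

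Let $\Psi_i=\Delta_i/\alpha_i$. Then $E[\Psi\tp\varphi]=0$, $E[\Psi U\tp]=I$ and $E\|\Psi\|^2=\sum_i\alpha_i^{-1}\le d+\frac43\tr N$. Thus $\tr J=E[\Psi\tp(JU-\varphi)]$, and the Cauchy-Schwarz inequality completes the proof.
\end{proof}

To reach the right constant we leave the family $\{bu\}$. Since $D$ is defined by interval constraints, any finite set of functions whose differences lie in $2D$ has a translate contained in $D$.

\begin{lemma}\label{simplex}
We have $\tr J\le\big(\sqrt{d/\pi}+C\sqrt{\log2d}\big)\,r$.
\end{lemma}

\begin{proof}
By Lemma \ref{cube} we may assume that $d$ exceeds a large absolute constant. Put
\[
S=\Gamma+d^{-1}I+d^{-1/2}N,\qquad \lambda=\sqrt{d/\pi}+\sqrt{6\log d}.
\]
Let $\gamma_1,\dots,\gamma_d$ be independent standard Gaussian vectors in $\R^d$, and define
\[
u_0=0,\qquad u_i=\frac{\sqrt2}{\lambda}S^{-1/2}\gamma_i,\qquad \psi_i=\frac1{\sqrt2}S^{1/2}\gamma_i,\qquad 1\le i\le d .
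\]
In this proof, $\mathbb P$ and $\mathbb E$ refer to these vectors.

\emph{Step 1: admissible drifts.} The seminorm $y\mapsto q(S^{-1/2}y)$ is $1$-Lipschitz, because $\Gamma\le S$. The eigenvalues $t_i$ of $\Gamma$ have average $1/d$, so concavity gives
\[
\tr(S^{-1}\Gamma)\le\sum_{i=1}^d\frac{t_i}{t_i+1/d}\le\frac d2 .
\]
Therefore
\[
\mathbb E\,q(S^{-1/2}\gamma_1)=\sqrt{2/\pi}\,E\|S^{-1/2}a\|\le\sqrt{(2/\pi)\tr(S^{-1}\Gamma)}\le\sqrt{d/\pi}.
\]
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 5.6]{BLM}. Hence $\mathbb P(q(S^{-1/2}\gamma_1)>\lambda)\le d^{-3}$. For $i\ne j$, the vector $\gamma_i-\gamma_j$ has the law of $\sqrt2\gamma_1$. By a union bound, with probability at least $1-1/d$,
\begin{equation}\label{diam}
q(u_i-u_j)\le2\qquad\text{for all }0\le i,j\le d .
\end{equation}
On this event $bu_i-bu_j\in2D$. Taking maxima and minima componentwise, set
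\[
\theta^{(i)}_t=b_tu_i-\frac12\Big(\max_{0\le j\le d}b_tu_j+\min_{0\le j\le d}b_tu_j\Big),\qquad 0\le i\le d .
\]
Then $\theta^{(i)}\in D$ and $\theta^{(i)}-\theta^{(0)}=bu_i$.

\emph{Step 2: a risk inequality.} Fix a realization satisfying \eqref{diam}. Write $E_i=E^{\theta^{(i)}}$ and $\varphi_i=\varphi-A\theta^{(i)}$, so that $E_i\|\varphi_i\|^2\le r^2$. Let $\Lambda_i$ be the density of $P^{\theta^{(i)}}$ with respect to $P^{\theta^{(0)}}$ on $\mathcal Z_T$. The drifts of $\nu$ under these two measures differ by $cu_i$, so $E_0[\Lambda_i\Lambda_j]=\exp(u_i\tp Nu_j)$. Since $\varphi_0-\varphi_i=Ju_i$, we have
\[
Ju_i=E_0[\Lambda_i\varphi_0]-E_i\varphi_i .
\]
Take the scalar product with $\psi_i$, average over $i$ and apply the Cauchy-Schwarz inequality. This gives
\begin{equation}\label{key}
X:=\frac1d\sum_{i=1}^d\psi_i\tp Ju_i\le r\big(\sqrt Y+\sqrt W\big),
\end{equation}
where
\[
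Y=\frac1{d^2}\sum_{i,j=1}^d\psi_i\tp\psi_j\exp(u_i\tp Nu_j),\qquad W=\frac1d\sum_{i=1}^d\|\psi_i\|^2 .
\]
Here we used $Y=E_0\|d^{-1}\sum_i\Lambda_i\psi_i\|^2$. The variables $X,Y,W$ are defined for every realization, and $Y\ge0$ always, because the kernel $\exp(u\tp Nu')$ is positive semidefinite.

\emph{Step 3: choice of the realization.} We have $u_i\tp Nu_j=\gamma_i\tp B\gamma_j$ with $B=2\lambda^{-2}S^{-1/2}NS^{-1/2}$. The inequalities $S\ge d^{-1}I$, $S\ge d^{-1/2}N$, $\tr N\le1$ and $\lambda^2\ge d/\pi$ imply
\[
\tr B\le2\pi,\qquad \|B\|_{\rm op}\le\frac{2\pi}{\sqrt d}\le\frac14,\qquad \tr(SB)\le\frac{2\pi}d .
\]
Also $\tr S\le2+d^{-1/2}$. Gaussian integration yields
\begin{align*}
\mathbb E\big[\gamma_1\tp S\gamma_1\,e^{\gamma_1\tp B\gamma_1}\big]&=\det(I-2B)^{-1/2}\tr\big(S(I-2B)^{-1}\big)\le C,\\
\mathbb E\big[\gamma_1\tp S\gamma_2\,e^{\gamma_1\tp B\gamma_2}\big]&=\det(I-B^2)^{-1/2}\tr\big(SB(I-B^2)^{-1}\big)\le C/d .
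\end{align*}
Indeed, both determinant factors are at most $e^{2\tr B}$, while $(I-2B)^{-1}\le2I$ and $B(I-B^2)^{-1}\le2B$. Thus $\mathbb EY\le C/d$. The variable $W$ has mean $\frac12\tr S\le1+d^{-1/2}$ and variance $\tr(S^2)/(2d)\le C/d$. By the Markov and Chebyshev inequalities, with probability at least $99/100$,
\begin{equation}\label{YW}
\sqrt Y+\sqrt W\le1+C/\sqrt d .
\end{equation}

Next, $X$ is a Gaussian quadratic form with mean $\tr J/\lambda$. So $X'=X-\mathbb EX$ is a linear combination of independent centered $\chi_1^2$ variables, and therefore $\mathbb EX'^4\le15(\mathbb EX'^2)^2$. If $X'$ is not identically zero, the Cauchy-Schwarz and H\"older inequalities give
\[
\mathbb P(X'\ge0)\ge\frac{(\mathbb E|X'|)^2}{4\,\mathbb EX'^2}\ge\frac{(\mathbb EX'^2)^2}{4\,\mathbb EX'^4}\ge\frac1{60},
\]
and otherwise this probability is $1$. Since $1/60>1/100+1/d$, some realization satisfies \eqref{diam}, \eqref{YW} and $X\ge\tr J/\lambda$. For this realization, \eqref{key} gives $\tr J\le\lambda(1+C/\sqrt d)\,r$, which proves the lemma.
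\end{proof}

The four lemmas combine to give the main theorem.

\begin{theorem}\label{main}
For every model of Section 2, the estimator \eqref{check} satisfies
\[
\Vd\le V\le\Vl\le\mathcal E\|Hx_T-\check x\|^2\le\ell^2\le\kappa_d\Vd ,
\]
where $\kappa_d=\min\{d+\frac43,\ \frac d\pi+C\sqrt{d\log2d}\}$ and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
In view of Lemma \ref{reduce}(i), only the last inequality needs proof. Fix $\zeta\in\mathcal K$. Whenever $\tr J\le\sqrt M\,r$, formula \eqref{opt} and the Cauchy-Schwarz inequality give
\[
\ell^2\le(M+1-\tr N)(r^2+\tau).
\]
With $M$ from Lemma \ref{cube}, the first factor is $d+1+\frac13\tr N\le d+\frac43$. With $M$ from Lemma \ref{simplex}, it is at most $d/\pi+C\sqrt{d\log2d}$. Now use \eqref{r} and take the infimum over $\zeta$.
\end{proof}

We next show that no other choice of affine estimator can lower the constant $1/\pi$.

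\begin{theorem}\label{sharp}
For every $d\ge1$ and every $\kappa<(d+1)/\pi$, there is a time-invariant model with $n=d$, $H=I$ and sufficiently many observation channels in which $\Vl>\kappa V$. Consequently, with the supremum taken over all models of Section 2 with a $d$-dimensional target,
\[
\frac{d+1}\pi\le\sup\frac{\Vl}V\le\frac d\pi+C\sqrt{d\log2d}.
\]
\end{theorem}

\begin{proof}
Let $\delta,\varepsilon\in(0,1)$. Choose a constant matrix $G$ whose rows are unit vectors forming a finite $\delta$-net of $S^{d-1}$. Then $\|Gx\|_\infty\ge(1-\delta)\|x\|$ for all $x$. Take $T=1$, $F=0$, $f=0$, $g=0$, $x_0=0$, $Q=I$, $R=\varepsilon^2I$, and $\mu^l=\delta$ for all $l$. Thus $x=w$.

Let $\zeta=\zeta_0+\int_0^1K_tdm_t$, denote the columns of $K$ by $K^l$, and put $M_s=\int_s^1K_tG\,dt$. For $\theta\in D$,
\[
x_1-\zeta=\int_0^1(I-M_s)dw_s-\int_0^1K_tdv^\theta_t-K\theta-\zeta_0 .
\]
Using both $\theta$ and $-\theta$, we obtain
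\[
\mathcal E\|x_1-\zeta\|^2\ge\int_0^1\|I-M_s\|^2ds+\beta_K^2,\qquad
\beta_K=\max_{\theta\in D}\|K\theta\|=\delta\max_{\|u\|=1}\sum_l\int_0^1|u\tp K^l_t|dt .
\]
Replacing $u$ by a standard Gaussian vector and taking expectations shows that
\[
\delta\sqrt{2/\pi}\sum_l\int_0^1\|K^l_t\|dt\le\beta_K\sqrt d .
\]
Put $\alpha=2\delta^2/\pi$ and $h=\beta_K/\sqrt{\alpha d}$. The rows of $G$ have norm at most one, so $\tr M_s\le\sum_l\int_0^1\|K_t^l\|dt\le hd$. Hence $\|I-M_s\|^2\ge(d-\tr M_s)^2/d\ge d(1-h)_+^2$, and
\begin{equation}\label{linlow}
\Vl\ge d\min_{h\ge0}\{(1-h)_+^2+\alpha h^2\}=\frac{d\alpha}{1+\alpha}\ge\frac{2d\delta^2}{\pi(1+\delta^2)} .
\end{equation}

We now construct a nonlinear estimator. Let $y=(m_1-m_{1-\varepsilon})/\varepsilon$. For every $\theta\in\Theta$ we have $y=Gx_1+\bar\theta+\eta$, where $\bar\theta$ is the average of $\theta$ over $[1-\varepsilon,1]$ and
\[
\eta=\frac1\varepsilon\int_{1-\varepsilon}^1G(w_s-w_1)ds+\frac{v_1^\theta-v^\theta_{1-\varepsilon}}\varepsilon .
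\]
Here $\|\bar\theta\|_\infty\le\delta$. The law of $\eta$ under $P^\theta$ does not depend on $\theta$, and its components are $N(0,4\varepsilon/3)$. Define
\[
\omega=\max\Big\{\delta+\varepsilon^{1/4},\ \min_x\|Gx-y\|_\infty\Big\},\qquad \mathcal X=\{x:\|Gx-y\|_\infty\le\omega\}.
\]
The set $\mathcal X$ is a nonempty polytope of diameter at most $2\omega/(1-\delta)$. Let $\zeta$ be the center of the smallest Euclidean ball containing it. This point lies in $\mathcal X$ and is a Borel function of $y$.

Jung's theorem \cite{Jung} says that a subset of $\R^d$ of diameter $2\rho$ lies in a ball of radius $\rho\sqrt{2d/(d+1)}$. If $\|\eta\|_\infty\le\varepsilon^{1/4}$, then $\omega=\delta+\varepsilon^{1/4}$ and $x_1\in\mathcal X$, so
\[
\|x_1-\zeta\|^2\le\frac{2d}{d+1}\cdot\frac{(\delta+\varepsilon^{1/4})^2}{(1-\delta)^2}.
\]
Otherwise $\omega\le\delta+\|\eta\|_\infty$, and so $\|x_1-\zeta\|\le2(\delta+\|\eta\|_\infty)/(1-\delta)$. These bounds with $\theta=0$ show that $\zeta\in\mathcal K$. The contribution of the second case to the risk tends to zero with $\varepsilon$, uniformly in $\theta$. Hence
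\[
\limsup_{\varepsilon\to0}V\le\frac{2d}{d+1}\cdot\frac{\delta^2}{(1-\delta)^2}.
\]
Together with \eqref{linlow}, this gives
\[
\liminf_{\varepsilon\to0}\frac{\Vl}V\ge\frac{d+1}\pi\cdot\frac{(1-\delta)^2}{1+\delta^2}.
\]
The right side exceeds $\kappa$ for small $\delta$. The upper bound in the statement follows from Theorem \ref{main}.
\end{proof}

\noindent\textbf{Remark 3.1.} One observation channel suffices if $G$ may depend on time. Let $p_0$ be the size of the net. Take a continuous row $G_t$ of norm at most one which equals the $l$-th net vector on the $l$-th of $p_0$ separated intervals of length $\varepsilon$ in $[1-2p_0\varepsilon,1]$. The proof of \eqref{linlow} is unchanged. The nonlinear estimator is built from the increments of $m$ over these intervals, and the components of $\eta$ again have variance $O(\varepsilon)$.

\medskip
By Theorem \ref{sharp}, no bound derived from affine estimators can locate $V$ within a factor $o(d)$ in all models. A finer description uses the compact, convex, symmetric sets
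\[
\mathcal C(\delta)=\{A\theta:\ \theta\in D,\ \|L\theta\|\le\delta\}\subset\R^d .
\]
They consist of the biases of the classical filter that can be produced by an innovation drift of norm at most $\delta$. Note that $\mathcal C(t\delta)\subset t\,\mathcal C(\delta)$ for $t\ge1$. For $j\ge0$ put $M_j=2^{2^j-1}$, and let $\rho_j$ be the least radius for which $\mathcal C(2^{j/2})$ can be covered by $M_j$ closed Euclidean balls. By symmetry, $\rho_0=\max\{\|z\|:z\in\mathcal C(1)\}$.

\begin{theorem}\label{entropy}
For every model of Section 2,
\[
\tau+\frac1{512}\sup_{j\ge0}\rho_j^2\le\Vd\le V\le69\Big(\tau+\sum_{j\ge0}\rho_j^2\Big)\le C\Big(\tau+\log(2d)\sup_{j\ge0}\rho_j^2\Big).
\]
In particular, $V\le C\log(2d)\,\Vd$.
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Fix $\zeta\in\mathcal K$ and let $r$ be as in \eqref{r}. Choose $\theta\in D$ with $\|L\theta\|\le1$ and $\|A\theta\|=\rho_0$. The computation \eqref{binary}, for the uniform prior on $\pm\theta$, gives $r^2\ge\frac37\rho_0^2$. Since $\rho_1\le\sqrt2\rho_0$, this covers $j=0,1$.

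Let $j\ge2$ and $\rho_j>0$. A greedy choice gives $M_j$ points of $\mathcal C(2^{j/2})$ at mutual distances at least $\rho_j/2$. Divide the corresponding drifts by $4$. Their images under $A$ are then $\rho_j/8$-separated, and each resulting law of $\nu$ has relative entropy at most $2^j/32$ with respect to Wiener measure. By Fano's inequality, every test between these laws has average error probability at least
\[
1-\frac{2^j/32+\log2}{\log M_j}\ge\frac12 .
\]
Applying this to the test that selects the image nearest to $\varphi$, we get $r^2\ge\frac12(\rho_j/16)^2$.

\emph{Step 2: conditional means of adapted drifts.} Let $\theta=\theta^*$ be as in \eqref{JKS} and work under $P^{\theta}$. On an extension of the probability space, let $\theta'$ be a conditionally independent copy of the path $\theta$ given $\nu$. Put $\Delta=(\theta-\theta')/2\in D$ and $Z=A\Delta$. Then $Z$ is bounded and centered, and $E\|A\theta-E[A\theta|\nu]\|^2=2E\|Z\|^2$. Taking $\varphi=E[A\theta|\nu]$ in \eqref{error} and using \eqref{JKS}, we find
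\begin{equation}\label{VZ}
\sqrt V\le\sqrt\tau+(2E\|Z\|^2)^{1/2}.
\end{equation}
By Lemma \ref{reduce}, both $W=\nu-\int_0^\cdot L\theta\,ds$ and $W'=\nu-\int_0^\cdot L\theta'ds$ are standard Brownian motions. For deterministic $h\in L^2$,
\[
\langle h,L\Delta\rangle=\frac12\int_0^Th\tp dW'-\frac12\int_0^Th\tp dW,
\]
so $E\exp\langle h,L\Delta\rangle\le\exp(\|h\|^2/2)$ by the Cauchy-Schwarz inequality. Let $B$ be an event of probability $\alpha>0$ and take $h=L\,E[\Delta|B]$. Jensen's inequality gives $\alpha\exp(\|h\|^2)\le\exp(\|h\|^2/2)$. Since $E[\Delta|B]\in D$, we conclude that
\begin{equation}\label{centroid}
E[Z|B]\in\mathcal C\big(\sqrt{2\log(1/\alpha)}\big).
\end{equation}

\emph{Step 3: quantization.} Let $d_j$ be the infimum of $E\|Z-\hat Z\|^2$ over random vectors $\hat Z$ with at most $M_j$ values. Then $d_0=E\|Z\|^2$ and $d_j\to0$. Consider a random vector $\hat Z$ with at most $M_{j+1}$ values. Let $B_i$ be its level sets of positive probability $\alpha_i$, and put $z_i=E[Z|B_i]$. Cover $4\,\mathcal C(2^{j/2})$ by $M_j$ balls of radius $4\rho_j$, and let $y_i$ be a center nearest to $z_i$.

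If $\alpha_i\ge\exp(-2^{j+3})$, then $z_i\in4\,\mathcal C(2^{j/2})$ by \eqref{centroid}, so $\|z_i-y_i\|\le4\rho_j$. For the other indices we use \eqref{centroid} and the fact that $0$ is covered, which give
\[
\|z_i-y_i\|^2\le(4\rho_j+\|z_i\|)^2\le32\rho_j^2+4\rho_0^2\log(1/\alpha_i).
\]
Since $\alpha\log(1/\alpha)\le\sqrt\alpha$, the sum of $4\alpha_i\log(1/\alpha_i)$ over these indices is at most $4M_{j+1}\exp(-2^{j+2})\le2^{-j}$. The vector $\sum_iy_i1_{B_i}$ has at most $M_j$ values, so by orthogonality
\[
d_j\le E\Big\|Z-\sum_iz_i1_{B_i}\Big\|^2+\sum_i\alpha_i\|z_i-y_i\|^2\le E\|Z-\hat Z\|^2+32\rho_j^2+2^{-j}\rho_0^2 .
\]
Hence $d_j-d_{j+1}\le32\rho_j^2+2^{-j}\rho_0^2$. Summing over $j$ gives $E\|Z\|^2\le34\sum_j\rho_j^2$. Now \eqref{VZ} and the Cauchy-Schwarz inequality yield $V\le69(\tau+\sum_j\rho_j^2)$.

\emph{Step 4: the number of relevant scales.} The set $\mathcal C(2^{j/2})$ lies in a ball of radius $2^{j/2}\rho_0$, and the unit ball of $\R^d$ can be covered by at most $(1+2/t)^d$ balls of radius $t$. If $2^j\ge4d^2$, then $M_j^{1/d}\ge2^{2^{j/2}}\ge2$, and so
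\[
\rho_j\le4\cdot2^{j/2}\,2^{-2^{j/2}}\rho_0 .
\]
These indices contribute at most $C\rho_0^2$ to $\sum_j\rho_j^2$, and there are at most $C\log2d$ other indices.
\end{proof}

Corollary 3.5 of \cite{JKS} splits the estimator into the classical filter and a drift correction, under the hypothesis that $\theta^*$ is adapted to the observation. The estimator $\check x$ has such a form without that hypothesis. It is a filter with constant bias states, of the type studied by Friedland \cite{Fr}. We keep the notation of Lemma \ref{dual} and write $\Gamma^+$ for the pseudoinverse of $\Gamma$. Like $\theta^*$, the function $b$ depends on the estimation time $T$.

\begin{corollary}\label{augmented}
Consider the linear Gaussian model with state $(x,\eta)\in\R^{n+d}$,
\[
dx_t=(F_tx_t+f_t)dt+dw_t,\qquad dm_t=(G_tx_t+g_t+b_t\eta)dt+dv_t,
\]
where $\eta\sim N(0,\Sigma)$ is constant in time and independent of $(w,v)$. If $\beta>0$ and $\Sigma=\sigma\beta^{-1}\Gamma^+$, then, as functions of the observation,
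\[
\check x=E[Hx_T|\mathcal Z_T]=H\bar x_T-A(b\hat\eta),\qquad\hat\eta=E[\eta|\mathcal Z_T].
\]
If $\beta=0$, then $\check x$ is the limit of these conditional means for $\Sigma=sI$ as $s\to\infty$.
\end{corollary}

\begin{proof}
Define $\bar x$ and $\nu$ from $m$ by \eqref{KBF}. The computation in Lemma \ref{reduce} gives $Hx_T=H\bar x_T+\xi-J\eta$ and $d\nu_t=c_t\eta\,dt+dW_t$. Here $\xi$ is centered, $W$ is a standard Brownian motion, and $\xi,W,\eta$ are independent. Hence $E[Hx_T|\mathcal Z_T]=H\bar x_T-J\hat\eta$.

Suppose $\beta>0$. If $u\in\ker\Gamma$, then $q(u)=0$, so $bu=0$ and $cu=0$. We may therefore restrict all matrices to the range of $\Gamma$. There the posterior precision of $\eta$ is $\beta\Gamma/\sigma+N$, which equals $J/\sigma$ by \eqref{opt}. It follows that $J\hat\eta=\sigma\int_0^Tc_t\tp d\nu_t=\int_0^Tk_t^*d\nu_t$.

If $\beta=0$ and $\Sigma=sI$, then $J\hat\eta=\sigma N(s^{-1}I+N)^{-1}\int_0^Tc_t\tp d\nu_t$. The integral lies in the range of $N$, so this expression tends to $\int_0^Tk_t^*d\nu_t$.
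\end{proof}

\end{document}
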